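# Combined Proofs with Linear Constraints Can Need $2^{n-o(n)}$ Concrete Domain Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consequences of description logic (DL) ontologies with a concrete domain (CD) can be explained by proofs that mix DL steps with numerical lemmas. For the DL $\mathcal{ALC}$, the method of Alrabbaa et al. may generate exponentially many such lemmas. We ask how much can be saved if a proof may invent arbitrary linear equations and inequalities over the rationals, and its DL steps are not counted. As long as no new features are defined, the worst-case answer is almost nothing. There are polynomial-size ontologies with $n$ linear equations that need $2^{n-o(n)}$ lemmas, whereas $2^n$ always suffice. For constraints $x=q$, $x>q$ and $x+q=y$ with integers $|q|\le W$, we show that $O(n^3W)$ lemmas suffice, and that more than $W$ can be necessary already for $n=O(\log^3W)$. Both lower bounds hold for role-free ontologies, and also for Horn ontologies. In contrast, polynomially many lemmas suffice if polynomially many new features may be defined by case distinction.

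## 1 Introduction

Description logics (DLs) [4] are used to write ontologies, whose consequences are then computed by reasoners. A user who doubts such a consequence can be shown a proof of it. If the ontology refers to numbers through a concrete domain (CD) [3], the proof must also cover the numerical reasoning. Alrabbaa, Baader, Borgwardt, Koopmann and Kovtunova [1] showed how to generate such combined proofs for two CDs over the rationals: $\mathcal D_{\mathit{diff}}$ [2], with constraints $x=q$, $x>q$ and $x+q=y$, and $\mathcal D_{\mathit{lin}}$ [5], with linear equations.

Their approach replaces constraints by concept names and hands valid implications between constraints to the DL reasoner. The naive choice, adapted from Lutz [12], considers all $2^n$ subsets of the $n$ constraints in the ontology. For $\mathcal{EL}_\bot$, polynomially many implications are enough [1]. For $\mathcal{ALC}$, they are generated on demand, but their number remains exponential in the worst case.

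One may hope to do much better by introducing new constraints. For example, let $d_i$ be the total dose of a drug after $i$ hours, and consider the axioms
$$\mathsf{Treatment}\sqsubseteq[d_0=0],\qquad \mathsf{Treatment}\sqcap\neg[d_k>k]\sqsubseteq\mathsf{Safe},$$
$$\mathsf{Treatment}\sqsubseteq[d_{i-1}+0=d_i]\sqcup[d_{i-1}+1=d_i]\qquad(1\le i\le k).$$
With the given constraints alone, proving $\mathsf{Treatment}\sqsubseteq\mathsf{Safe}$ takes one implication for each of the $2^k$ schedules. With the new constraints $d_i=j$, only $O(k^2)$ are needed.

The present paper determines how far such savings can go in the worst case. We allow any valid clause over linear equations and inequalities as a *CD lemma*. This includes the union of the two CDs, which [1] proposes as future work. We count only CD lemmas, so the lower bounds do not depend on the DL calculus. If no new features are defined, the following holds.

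- For $\mathcal D_{\mathit{lin}}$, the worst-case number of CD lemmas is $2^{n-o(n)}$ (Theorem 1). Thus the naive construction is optimal up to a subexponential factor.
- For $\mathcal D_{\mathit{diff}}$ with integer constants bounded by $W$, $O(n^3W)$ CD lemmas suffice, and more than $W$ can be necessary for $n=O(\log^3W)$ (Theorem 2).

In [1], the difficulty with $\mathcal{ALC}$ is attributed to its non-convexity. Our lower bounds also hold for Horn ontologies. We further show that polynomially many new features, defined by case distinction, remove the blow-up, whereas $o(n)$ of them leave the bound $2^{n-o(n)}$ intact (Theorem 3).

The closest earlier work concerns satisfiability modulo theories (SMT), where CD lemmas are called theory lemmas and are sometimes enumerated in advance [7]. Our example is a variant of the diamond problem [18]. Hadarean, Horn and King [10] give a general criterion for lower bounds on the number of theory lemmas, but exclude new constraints. Robere, Kolokolova and Ganesh [15] model new constraints by the system $\mathrm{Res}^*(T)$. Since role-free ontologies are SMT formulas, our lower bounds apply to that system for linear rational arithmetic.

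Exponential size bounds are known for resolution over rational linear equations [13], and for resolution over cutting planes without Boolean axioms [20]. These bounds charge for all steps of a fixed calculus. Hrubeš [11] counted only the non-propositional steps of modal proofs, using monotone circuits, and monotone lower bounds of the form $2^{n^\varepsilon}$ are known for systems of linear equations [8]. None of these results identifies the optimal exponent for theory lemmas. Our main argument instead differentiates the solutions of a linear system with respect to its coefficients. All proofs can be found in the appendix.

## 2 Description Logics with Concrete Domains

### 2.1 Syntax and Semantics

A *form* is an expression $\ell=c_0+\sum_xc_xx$, where $x$ ranges over finitely many *features* and all coefficients are rational. A *constraint* is $\ell=0$ or $\ell>0$. This covers $\mathcal D_{\mathit{lin}}$ and $\mathcal D_{\mathit{diff}}$. We omit their trivial predicates $\top$ and $\bot$, which under any assignment behave like $0=0$ and $1=0$.

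Concepts of $\mathcal{ALC}[\mathcal D]$ are built from concept names and expressions $[\alpha]$, for constraints $\alpha$ of $\mathcal D$, using $\top,\bot,\neg,\sqcap,\sqcup,\exists r.C$ and $\forall r.C$. An *ontology* is a finite set of general concept inclusions (GCIs) $C\sqsubseteq D$. The semantics is the usual one [1, 4]. Features denote partial functions into $\mathbb Q$, and an element belongs to $[\alpha]$ if the features of $\alpha$ are defined on it and their values satisfy $\alpha$. There are no role paths. Throughout, the consequence to be proved is $A\sqsubseteq B$ for two fixed concept names.

### 2.2 Counting Concrete Domain Steps

A *CD lemma* is a disjunction of constraints and negated constraints that holds under every assignment of rationals to the features. Such a clause need not be sound for undefined features, but admitting it only strengthens the lower bounds.

As in [1], $\mathcal O^{-\mathcal D}$ results from $\mathcal O$ by replacing each $[\alpha]$ with a fresh concept name $A_\alpha$. A set $\mathcal L$ of CD lemmas is translated in the same way, each clause $\lambda$ being read as $\top\sqsubseteq\lambda$. We say that $\mathcal L$ *suffices* for $\mathcal O$ if
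$$\mathcal O^{-\mathcal D}\cup\mathcal L^{-\mathcal D}\models A\sqsubseteq B,$$
and write $\mathsf{lem}(\mathcal O)$ for the least size of such a set.

Consider any proof in which each step is either sound when constraints are read as concept names, or becomes so after adding one CD lemma. It has at least $\mathsf{lem}(\mathcal O)$ different steps of the second kind. The combined proofs of [1] are of this type: their CD steps derive $C\sqsubseteq[\delta]$ from $C\sqsubseteq[\gamma_1],\dots,C\sqsubseteq[\gamma_k]$, where $\gamma_1\wedge\dots\wedge\gamma_k\to\delta$ is valid.

A finite set of CD lemmas is *reduced* if it uses only features of $\mathcal O$ and none of its members has a valid proper subclause.

**Lemma 1.** *Let $\mathcal O\models A\sqsubseteq B$, where $\mathcal O$ has $n$ constraints and $d$ features. Then $\mathsf{lem}(\mathcal O)\le2^n$, and some reduced set of size $\mathsf{lem}(\mathcal O)$ suffices. Each member of a reduced set has at most $2d+3$ literals.*

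## 3 From Case Distinctions to Ontologies

A *case system* consists of forms $\ell_1,\dots,\ell_{n-1}$ (the *premises*), a form $t$ (the *goal*), and a Boolean circuit with inputs $I_1,\dots,I_N$ and outputs $\mathit{Acc},X_1,\dots,X_{n-1}$. A *case* is an input $b$ with $\mathit{Acc}=1$. It *selects* the premises $\ell_i$ with $X_i=1$, and a *solution* of $b$ is an assignment at which these vanish. We require that every case has a solution, that $t$ vanishes at all its solutions, and that its selected premises mention all features of $t$.

For each input or gate $Q$ we use concept names $Q^0,Q^1$. Each row of the truth table of a gate becomes a GCI $Q_1^{a_1}\sqcap Q_2^{a_2}\sqsubseteq Q^a$. With further names $V_0=A,V_1,\dots,V_N$, we add
$$V_N\sqcap\mathit{Acc}^1\sqcap X_i^1\sqsubseteq[\ell_i=0],\qquad V_N\sqcap[t=0]\sqsubseteq B,\qquad V_N\sqcap\mathit{Acc}^0\sqsubseteq B.$$
The role-free ontology $\mathcal O^{\sqcup}$ also contains $A\sqsubseteq V_N$ and all GCIs $A\sqsubseteq I_i^0\sqcup I_i^1$. The Horn ontology $\mathcal O^{\forall}$ instead contains, for $1\le i\le N$ and $a\in\{0,1\}$,
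$$V_{i-1}\sqsubseteq\exists r.(V_i\sqcap I_i^a),\qquad I_i^a\sqsubseteq\forall r.I_i^a,\qquad V_{i-1}\sqcap\exists r.(I_i^0\sqcap B)\sqcap\exists r.(I_i^1\sqcap B)\sqsubseteq B.$$
Since $I\sqsubseteq\forall r.I$ is equivalent to $\exists r^-.I\sqsubseteq I$, this ontology can be written in $\mathcal{EL}$ with inverse roles.

To show that a set of CD lemmas does not suffice, we start from a solution $p$ of one case and pretend to move it infinitesimally, so that the selected premises stay zero but the goal does not. No such movement exists. However, it is enough that each CD lemma separately is consistent with one. Call a CD lemma *tight* at $p$ if all its forms vanish at $p$.

**Lemma 2.** *Both $\mathcal O^\sqcup$ and $\mathcal O^\forall$ entail $A\sqsubseteq B$. Let $\mathcal L$ be reduced, let $p$ be a solution of a case $b$, and let $\varphi$ map the forms that vanish at $p$ to $\mathbb Q$. Assume that*

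1. *$\varphi(\ell)=0$ for every premise $\ell$ selected by $b$, and $\varphi(t)\ne0$;*
2. *for each $\lambda\in\mathcal L$ that is tight at $p$, some linear map agrees with $\varphi$ on the forms of $\lambda$.*

*Then $\mathcal L$ suffices for neither ontology.*

## 4 Proofs for $\mathcal{ALC}[\mathcal D_{\mathit{lin}}]$ Entailments

Our hard entailment is the classical reciprocity law
$$Mx=\mathbf 1,\quad M^{\mathsf T}y=w\quad\Longrightarrow\quad\mathbf 1\cdot y=w\cdot x,\tag{1}$$
where $\mathbf 1$ is the all-ones vector. It holds because both sides equal $y\cdot Mx$. The case will determine the diagonal of $M$.

### 4.1 Scaling Two Features by the Same Factor

Each diagonal entry multiplies two features. Choosing between two values for it in the obvious way costs four equations. To reach the exponent $n$, we need almost one bit of choice per equation.

Fix $m\ge2$. For $0\le i,j<m$, let $\theta_i=R^i$ and $\psi_j=R^{mj}$, where $R=4^m$. A *block* has the features $x$, $y$ and $z_{ij1},\dots,z_{ijm}$. Its $2m^3$ premises are the forms $P_{ij}(2^a)$, $0\le a<2m$, where
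$$P_{ij}(T)=(\theta_ix+\psi_jy)\,T^m+z_{ij1}T^{m-1}+\dots+z_{ijm}.$$
Let $s=(s_{ij})$ be a matrix of $2m$-bit numbers, each with exactly $m$ ones. It selects $P_{ij}(2^a)$ whenever bit $a$ of $s_{ij}$ is one. This prescribes the roots of $P_{ij}$, whose sum is $s_{ij}$. Reading a subset sum from a coefficient in this way is familiar from hardness proofs for Reed–Solomon decoding [9].

Among these matrices, let $\Sigma$ be a largest class with the same row sums and the same column sums, and let $q=|\Sigma|$. The numbers $\Theta=\sum s_{ij}\theta_i^2$ and $\Psi=\sum s_{ij}\psi_j^2$ are the same for all $s\in\Sigma$. Define
$$x'=-\sum_{i,j}\psi_jz_{ij1}-\Psi y,\qquad y'=-\sum_{i,j}\theta_iz_{ij1}-\Theta x,\qquad\sigma(s)=\sum_{i,j}s_{ij}\theta_i\psi_j.$$

**Lemma 3.** *For $s\in\Sigma$, the selected equations leave $x,y$ free, determine the other features as linear functions of them, and imply $x'=\sigma(s)x$ and $y'=\sigma(s)y$. The map $\sigma$ is injective, and $2m^3-O(m^2\log m)\le\log_2q\le2m^3$.*

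### 4.2 Connecting the Blocks

Take $h=m^5$ disjoint blocks. From now on, $x,y,x',y'$ are vectors with one entry per block. Given $K\in\mathbb Q^{h\times h}$ and $w\in\mathbb Q^h$, we add the $2h$ entries of
$$G=x'-Kx-\mathbf 1,\qquad H=y'-K^{\mathsf T}y-w$$
as premises that are always selected. The goal is $t=\mathbf 1\cdot y-w\cdot x$, and the cases are the tuples $b\in\Sigma^h$. A polynomial-size circuit recognizes them by checking the numbers of ones and the row and column sums. There are $2m^8+2m^5+1$ constraints and $d=m^8+2m^5$ features.

Put $M_b=\operatorname{diag}(\sigma(b_1),\dots,\sigma(b_h))-K$. If $M_b$ is invertible, then $b$ has a unique solution $p_b$, with components
$$x_b=M_b^{-1}\mathbf 1,\qquad y_b=(M_b^{\mathsf T})^{-1}w.$$
By (1), we have $t(p_b)=0$.

We can also regard the entries of $K,w$ as indeterminates, so that $p_b$ is a point over the field $\mathbb F=\mathbb Q(K,w)$. We call rational values for $K,w$ *generic* if

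- **(G1)** every $M_b$ is invertible, and no entry of $x_b$ or $y_b$ is zero;
- **(G2)** any points $p_b$ that are affinely independent over $\mathbb F$ remain so at these values.

**Lemma 4.** *There are generic integer values with $O(m^{16})$ bits each.*

We fix such values, which completes the case system.

### 4.3 The Lower Bound

Let $v$ be any form. After eliminating the $z$-features with the block equations of a case $b$, it becomes
$$f(b)\cdot x+g(b)\cdot y+v_0.$$
The $j$-th entries of $f(b)$ and $g(b)$ depend only on $b_j$, and we write them as $f_j(b_j)$ and $g_j(b_j)$. A *certificate* for $v$ at $b$ is a pair $(\eta,c)\in\mathbb Q^h\times\mathbb Q$ with
$$g(b)=M_b\eta+c\mathbf 1.\tag{2}$$
This says that $v$ depends on $y$ in the same way as $\eta\cdot H+ct$. If $t$ moves by one unit while $H$ stays zero, then $c$ is a natural candidate for the movement $\varphi(v)$.

Certificates are not unique, since one can add multiples of $(x_b,-1)$. The main technical result is that they can be chosen from a short list that does not depend on $b$. It is analogous to the list-decoding bounds for generic codes [6], although we do not use those results.

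**Lemma 5.** *For every form $v$, there is a set $C_v$ of pairs that contains a certificate for $v$ at every case $b$ with $v(p_b)=0$. Its size is at most $2^{O(m^7)}$, uniformly in $v$.*

If the listed certificates fail to respect a linear identity between three forms, then the discrepancy is a nonzero multiple of $(x_b,-1)$, which identifies $b$. Hence a single CD lemma can violate Condition 2 of Lemma 2 in only $2^{O(m^7)}$ of the $q^h$ cases.

**Theorem 1.** *For all sufficiently large $n$, there are a role-free and a Horn $\mathcal{ALC}[\mathcal D_{\mathit{lin}}]$ ontology, each with at most $n$ constraints and of bit size polynomial in $n$, that entail $A\sqsubseteq B$ and satisfy*
$$\mathsf{lem}(\mathcal O)\ge2^{\,n-O(n^{7/8}\log n)}.$$

The linearity of CD lemmas matters here. Each $s\in\Sigma$ implies the quadratic constraint $x_jy_j'=x_j'y_j$ in its block, and these constraints together with $G=H=0$ imply $t=0$. With quadratic constraints, $hq+1=2^{O(n^{3/8})}$ lemmas would therefore be enough for these ontologies.

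## 5 Proofs for $\mathcal{ALC}[\mathcal D_{\mathit{diff}}]$ Entailments

The saturation rules for $\mathcal D_{\mathit{diff}}$ in [1] add up offsets along paths. Doing this for all possible sums takes a number of steps that is linear in the magnitude of the constants. We show that this cannot be avoided, even with inequalities and constraints of unbounded arity. The construction combines cancellation along the edges of a graph, as in Tseitin formulas [19], with a choice between copies of each variable, as in lifting [14].

Given $W\ge2$, let $k=\lfloor\log_2W\rfloor+1$. There are $2k$ *groups* of *steps*. Group $i$ has one step $(i,j,a)$ for each group $j\ne i$ and each $0\le a<k$. Number the steps $1,\dots,T$, group by group, so that $T=2k^2(2k-1)$. The features are $x_{0,0}$, $x_{T,0}$, and $x_{u,0},x_{u,1}$ for $0<u<T$.

A case consists of a bit $c_u$ for each $0<u<T$ and a $k$-bit number $s_{ij}=s_{ji}$ for each pair of groups. Put $c_0=c_T=0$. Step $u=(i,j,a)$ selects the premise
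$$\ell_u=x_{u,c_u}-x_{u-1,c_{u-1}}-o_u,\qquad o_u=\pm2^a\cdot(\text{bit }a\text{ of }s_{ij}),$$
where the sign is $+$ if $i<j$ and $-$ otherwise. Every $s_{ij}$ is added once and subtracted once, so the goal $t=x_{T,0}-x_{0,0}$ vanishes at all solutions. Each step has at most eight possible premises.

**Theorem 2.** *Let $W\ge2$ be an integer.*

*(a) Let $\mathcal O$ be an $\mathcal{ALC}[\mathcal D_{\mathit{diff}}]$ ontology with $n$ constraints whose constants are integers of absolute value at most $W$. If $\mathcal O\models A\sqsubseteq B$, then $\mathsf{lem}(\mathcal O)=O(n^3W)$.*

*(b) The role-free and the Horn ontology of the above case system have $O(\log^3W)$ constraints, all of the form $x+q=y$ with integers $|q|\le W$. Both satisfy $\mathsf{lem}(\mathcal O)>W$.*

## 6 Defining New Features

So far, a proof could introduce new constraints, but could not define new symbols. We now allow two kinds of *definitions*. The first is $Q\equiv C$, where $Q$ is a fresh concept name and $C$ is a Boolean combination of earlier names and constraints over the original features. The second introduces a fresh *conditional feature* $x_Q$ by
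$$Q\sqsubseteq[x_Q-x=0],\qquad\neg Q\sqsubseteq[x_Q=0],$$
where $x$ is an original feature or the constant $1$. Thus $x_Q$ is the product of $x$ with a truth value, as in the linearization technique of Sherali and Adams [17].

**Theorem 3.** *Let $\mathcal O$ be an $\mathcal{ALC}$ ontology with linear constraints.*

*(a) Let $\Delta$ be a set of definitions with $k$ conditional features. If $\mathcal L$ suffices for $\mathcal O\cup\Delta$, then $\mathsf{lem}(\mathcal O)\le2^k|\mathcal L|+1$.*

*(b) One can compute in polynomial time definitions $\Delta$ and CD lemmas $\mathcal L$ such that $\mathcal L$ suffices for $\mathcal O\cup\Delta$ iff $A\sqsubseteq B$ holds in all models of $\mathcal O$ with total features.*

Partial features can be simulated by total ones, using one concept name per feature to record where it is defined. Part (b) thus gives a polynomial reduction to a black-box $\mathcal{ALC}$ reasoner that adds only definitions and valid clauses. It encodes a linear programming algorithm, and we do not claim that it is practical.

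## 7 Conclusion

We have shown that, without new features, the number of linear CD lemmas needed in $\mathcal{ALC}[\mathcal D_{\mathit{lin}}]$ can match the trivial bound $2^n$ up to a subexponential factor. For $\mathcal D_{\mathit{diff}}$ with integer constants, the linear dependence on their magnitude is optimal up to factors polynomial in $n$. No choice of DL calculus changes these bounds, and they persist for Horn ontologies.

The coefficients in Theorem 1 come from an existence argument. It would be interesting to reach the same exponent with explicit small coefficients, and to see whether the subexponential loss can be made polynomial. It also remains open how many conditional features are needed for polynomial-size proofs: Theorems 1 and 3 place the worst case between $n-o(n)$ and a polynomial in the size of the ontology.

## A Omitted Proofs in Sections 2 and 3

**Proof of Lemma 1.** For each truth assignment to the $n$ constraints that no assignment of numbers realizes, take the clause that excludes it. In a model of $\mathcal O^{-\mathcal D}$ and these clauses, every element can be given feature values that realize its truth assignment. This yields a model of $\mathcal O$, so the clauses suffice.

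Let $\mathcal L$ suffice, and let $\pi$ replace all features outside $\mathcal O$ by $0$. Then $\pi(\mathcal L)$ consists of CD lemmas. It also suffices, since a countermodel for it becomes one for $\mathcal L$ when each $A_\alpha$ is interpreted as $A_{\pi(\alpha)}$. Passing to minimal valid subclauses gives a reduced set.

Negating a member of a reduced set gives a minimally unsatisfiable set $\Gamma$ of literals. Satisfiability of such sets is the same over $\mathbb Q$ and $\mathbb R$. Let $\Gamma'$ consist of the literals that are not disequations, each of which defines a convex set. By Helly's theorem, a finite family of convex sets in $\mathbb R^d$ with empty intersection has such a subfamily of size at most $d+1$. If $\Gamma'$ is unsatisfiable, this gives $|\Gamma|\le d+1$.

Otherwise, the solution set of $\Gamma'$ is covered by the finitely many sets $\{\ell=0\}$ with $(\ell\ne0)\in\Gamma$. Being convex, it lies in one of them. Apply Helly's theorem to $\Gamma'\cup\{\ell>0\}$ and to $\Gamma'\cup\{\ell<0\}$. This gives at most $2d+2$ literals of $\Gamma'$ that imply $\ell=0$, and hence $|\Gamma|\le2d+3$. ∎

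**Proof of Lemma 2.** Consider an element of $V_N$ that belongs to $I_1^{b_1},\dots,I_N^{b_N}$ for some input $b$. It belongs to the names of all gate values under $b$. If $b$ is rejected, the element is in $B$. Otherwise it satisfies the selected equations, hence $t=0$, and is again in $B$. This proves the entailment for $\mathcal O^\sqcup$. For $\mathcal O^\forall$, downward induction on $i$ gives $V_i\sqcap I_1^{b_1}\sqcap\dots\sqcap I_i^{b_i}\sqsubseteq B$ for all bits $b_1,\dots,b_i$, and $i=0$ is the claim.

Now give each form $\ell$ the value $\ell(p)$ if this is nonzero, and $\varphi(\ell)$ otherwise. Let $\nu$ be the resulting truth assignment to constraints. By Condition 1, it makes the selected equations true and $t=0$ false.

Suppose that $\nu$ falsifies some $\lambda\in\mathcal L$. Then $\nu$ satisfies the minimally unsatisfiable set $\Gamma$ of its negated literals. Let $\Gamma_0$ contain those whose forms vanish at $p$. The other literals hold in a neighbourhood of $p$. If $\Gamma_0$ had a solution $p'$, then $p+\varepsilon(p'-p)$ would satisfy all of $\Gamma$ for small $\varepsilon>0$. Hence $\Gamma_0=\Gamma$, that is, $\lambda$ is tight.

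Let $\Lambda$ be the linear map from Condition 2, extended to all forms, and put $u_x=\Lambda(x-p(x))$ for each feature $x$. Every form $\ell$ of $\lambda$ then has $\ell(p+u)=\Lambda(\ell)=\varphi(\ell)$. So $p+u$ satisfies $\Gamma$, a contradiction. Thus $\nu$ satisfies $\mathcal L$.

For $\mathcal O^\sqcup$, a countermodel has a single element. It belongs exactly to $A$, $V_N$, the names of the input and gate values under $b$, and the names $A_\alpha$ that are true under $\nu$.

For $\mathcal O^\forall$, take the tree of binary words of length at most $N$, with $r$ as the child relation. A word $a_1\dots a_i$ belongs to $V_i$, to $I_j^{a_j}$ for $j\le i$, and to the gate names that these force. Interpret the names $A_\alpha$ by $\nu$ at the leaf $b$, by a solution of the case at every other accepted leaf, and by an arbitrary assignment of numbers elsewhere. Let $B$ contain all words except the prefixes of $b$. All axioms hold, and the root is in $A$ but not in $B$. ∎

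## B Omitted Proofs in Section 4

**Proof of Lemma 3.** The selected equations hold iff, for all $i,j$,
$$P_{ij}(T)=(\theta_ix+\psi_jy)\prod_a(T-2^a),$$
where $a$ ranges over the $m$ one-bits of $s_{ij}$. This determines the $z$-features, and gives $-z_{ij1}=s_{ij}(\theta_ix+\psi_jy)$. Hence $x'=\sigma(s)x+\Psi y-\Psi y$ and $y'=\Theta x+\sigma(s)y-\Theta x$.

The numbers $s_{ij}$ are the base-$R$ digits of $\sigma(s)=\sum s_{ij}R^{i+mj}$, so $\sigma$ is injective. There are $\binom{2m}{m}^{m^2}\le2^{2m^3}$ matrices, and each of the $2m$ row and column sums is below $mR$. Since $\binom{2m}{m}\ge4^m/(2m+1)$,
$$\log_2q\ge2m^3-m^2\log_2(2m+1)-2m(2m+\log_2m).\qquad∎$$

**Proof of Lemma 4.** The entries of the vector $\det(M_b)\cdot(1,p_b)$ are polynomials in $K,w$ of degree at most $h$. Those corresponding to $1$, $x_b$ and $y_b$ are nonzero, as one sees by choosing $w=\mathbf 1$ and $K$ such that $M_b$ is the identity. Collect these polynomials for all $b$. For each set of points that is affinely independent over $\mathbb F$, also collect one nonzero maximal minor of the corresponding vectors.

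There are at most $2^{2m^8}$ cases, and independent sets have at most $d+1$ members. The product of all collected polynomials is therefore nonzero of some degree $D=2^{O(m^{16})}$. It does not vanish on the whole grid $\{0,\dots,D\}^{h^2+h}$, and every non-root is generic. ∎

**Proof of Lemma 5.** Fix $v$. Below, $Y$ is a nonempty set of cases with $v(p_b)=0$, and $\dim Y$ is the dimension of the affine hull of their points.

Let $F_b\in\mathbb F$ be the rational function $v(p_b)$, where $K,w$ vary in $p_b$ while the coefficients of $v$ stay fixed. Since the blocks do not involve $K,w$, we have $F_b=f(b)\cdot x_b+g(b)\cdot y_b+v_0$ with constant $f(b)$ and $g(b)$. All derivatives are evaluated at the fixed generic values.

*Claim 1. For every directional derivative $\partial$ with respect to $K,w$, the number $\partial F_b$ is an affine function of $p_b$ on $Y$.*

Choose $Y_0\subseteq Y$ whose points form an affine basis at the generic values, and let $b\in Y\setminus Y_0$. The points of $Y_0$ are independent over $\mathbb F$. By (G2), they become dependent over $\mathbb F$ when $p_b$ is added. Thus $p_b=\sum_{a\in Y_0}\mu_ap_a$ with $\mu_a\in\mathbb F$ and $\sum\mu_a=1$. By Cramer's rule, the $\mu_a$ are defined at the generic values, where they are the affine coordinates of $p_b$.

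It follows that $F_b=\sum\mu_aF_a$ in $\mathbb F$. Since every $F_a$ vanishes at the generic values, the product rule gives $\partial F_b=\sum\mu_a\,\partial F_a$. This proves Claim 1.

*Claim 2. Let $Y'=\{b\in Y\mid b_j=s\}$ be a nonempty proper subset of $Y$, and let $\delta=\dim Y-\dim Y'$. Then $\delta\ge1$, and at most $(hq+1)^{\delta+1}$ pairs provide certificates for $v$ at all cases in $Y\setminus Y'$.*

Let $e_1,\dots,e_h$ be the unit vectors, and put $\xi=\sigma(s)e_j-Ke_j$. For every case $b$, we have $\xi=M_be_j+(\sigma(s)-\sigma(b_j))e_j$. Together with $M_b^{\mathsf T}y_b=w$, this yields
$$\rho_b:=\xi\cdot y_b-w_j=(\sigma(s)-\sigma(b_j))\,(y_b)_j.$$
This is an affine function of $p_b$. By (G1) and the injectivity of $\sigma$, its zeros in $Y$ are exactly the members of $Y'$. Hence $\delta\ge1$.

Let $\partial_i$ be the derivative in the direction in which $K$ changes by $\xi e_i^{\mathsf T}$ and $w$ changes by $-w_je_i$. This direction does not depend on $b$. Differentiating $M_bx_b=\mathbf 1$ and $M_b^{\mathsf T}y_b=w$ gives
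$$M_b\,\partial_ix_b=(x_b)_i\,\xi,\qquad M_b^{\mathsf T}\,\partial_iy_b=\rho_be_i.$$
Therefore
$$\partial_iF_b=\big(f(b)\cdot M_b^{-1}\xi\big)(x_b)_i+\rho_b\big(M_b^{-1}g(b)\big)_i.$$
Put $\tau_b=f(b)\cdot M_b^{-1}\xi-f_j(s)$. By Claim 1, the vector
$$\omega_b:=(\partial_1F_b,\dots,\partial_hF_b)-f_j(s)\,x_b=\tau_bx_b+\rho_bM_b^{-1}g(b)$$
is an affine function of $p_b$ on $Y$. For $b\in Y'$ we have $M_b^{-1}\xi=e_j$, so that $\tau_b=\rho_b=0$ and $\omega_b=0$. Consequently, all vectors $\omega_b$ with $b\in Y$ lie in one linear space $Z$ of dimension at most $\delta$.

For $b\in Y\setminus Y'$, the pair $(\omega_b/\rho_b,\,-\tau_b/\rho_b)$ satisfies (2). Hence the set of certificates at $b$ that lie in $Z\times\mathbb Q$ is nonempty. It is defined by the equations
$$g_i(b_i)=\sigma(b_i)\eta_i-(K\eta)_i+c\qquad(1\le i\le h),$$
which come from a fixed pool of $hq$ equations. In a space of dimension at most $\delta+1$, a solvable linear system is equivalent to at most $\delta+1$ of its equations. So at most $(hq+1)^{\delta+1}$ different solution sets occur. Choosing one pair from each proves Claim 2.

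Now let $\gamma=m^4$. We show by induction on $|Y|$ that, if $\dim Y=D$, then
$$(D+1)\,q^{D/\gamma}(hq+1)^\gamma$$
pairs provide certificates at all cases in $Y$. For a single case, take $(M_b^{-1}g(b),0)$. Otherwise, choose $j$ such that $b_j$ is not constant on $Y$, and partition $Y$ according to $b_j$.

- Suppose that some part $Y'$ has $\delta<\gamma$. Claim 2 handles $Y\setminus Y'$ with at most $(hq+1)^\gamma$ pairs. Since $\dim Y'\le D-1$, induction handles $Y'$ with at most $Dq^{D/\gamma}(hq+1)^\gamma$ pairs.
- Otherwise, all of the at most $q$ parts have dimension at most $D-\gamma$. By induction, they need at most $q\cdot Dq^{(D-\gamma)/\gamma}(hq+1)^\gamma$ pairs in total.

The bound follows in both situations. Since $D\le d=O(m^8)$ and $\log_2q\le2m^3$, it is $2^{O(m^7)}$. ∎

**Proof of Theorem 1.** Choose the largest $m$ with $2m^8+2m^5+1\le n$, so that $n=2m^8+O(m^7)$. By Lemmas 2–4, the two ontologies of the case system have polynomial bit size and entail $A\sqsubseteq B$. Let $\mathcal L$ be a reduced set that suffices for one of them. Add the pairs $(0,0)$, $(0,1)$ and $(e_1,0),\dots,(e_h,0)$ to every set $C_v$, and let $E=2^{O(m^7)}$ bound the resulting sizes.

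For each $\lambda\in\mathcal L$, choose among its forms a basis $v_1,\dots,v_k$ of their span, where $k\le d+1$. Write each form of $\lambda$ as $\sum a_iv_i$, with partial sums $u_0=0$ and
$$u_i=u_{i-1}+a_iv_i.$$
Call these identities the *links* of $\lambda$. By Lemma 1, $\lambda$ has at most $(2d+3)(d+1)$ links.

Call a case $b$ *marked* if there are a link $u'=u+av$ and pairs $\kappa_1\in C_{u'}$, $\kappa_2\in C_u$, $\kappa_3\in C_v$ such that $(\eta,c)=\kappa_1-\kappa_2-a\kappa_3$ satisfies $c\ne0$ and $x_b=-\eta/c$. The vector $x_b$ determines $b$, because $\sigma(b_j)=(Kx_b+\mathbf 1)_j/(x_b)_j$. Hence at most $|\mathcal L|(2d+3)(d+1)E^3$ cases are marked.

Suppose that some case $b$ is not marked. For every form $v$ that vanishes at $p_b$, choose a certificate at $b$ from $C_v$, and let $\varphi(v)$ be its last component. In doing so, choose

- $(0,0)$ for the zero form, the selected block premises and the forms $G_i$;
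- $(e_i,0)$ for $H_i$;
- $(0,1)$ for $t$.

These pairs satisfy (2), and they ensure Condition 1 of Lemma 2.

Consider a link $u'=u+av$ of a CD lemma that is tight at $p_b$. All three forms vanish at $p_b$. Since $g(b)$ depends linearly on the form, the combination $(\eta,c)$ of their chosen certificates satisfies $M_b\eta+c\mathbf 1=0$, that is, $\eta=-cx_b$. As $b$ is not marked, we get $c=0$, and so $\varphi(u')=\varphi(u)+a\varphi(v)$. Following the links, we obtain $\varphi(\sum a_iv_i)=\sum a_i\varphi(v_i)$ for every form of the CD lemma. This is Condition 2, so $\mathcal L$ does not suffice, a contradiction.

Thus all $q^h$ cases are marked, and Lemma 3 yields
$$|\mathcal L|\ge\frac{q^h}{(2d+3)(d+1)E^3}\ge2^{\,2m^8-O(m^7\log m)}=2^{\,n-O(n^{7/8}\log n)}.\qquad∎$$

## C Omitted Proofs in Sections 5 and 6

**Proof of Theorem 2(a).** Read $x=q$ as $o+q=x$, where the symbol $o$ denotes $0$. Let $u,v,v'$ range over $o$ and the at most $2n$ features of $\mathcal O$. For integers $|q|\le nW$, let $E(u,q,v)$ be the constraint $u+q=v$. Take the following $O(n^3W)$ CD lemmas, as far as their constants are in range:

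1. $E(u,0,u)$, and $\neg E(u,q,u)$ for $q\ne0$.
2. $E(u,q,v)\wedge\alpha\to E(u,q+p,v')$ and $E(v,p,v')\to\alpha$, for each equation $\alpha$ of $\mathcal O$ that says $v+p=v'$, read in either direction.
3. For each threshold $v>p$ of $\mathcal O$, whichever of $E(o,q,v)\to(v>p)$ and $E(o,q,v)\to\neg(v>p)$ is valid.
4. $E(u,q,v)\wedge(u>p)\to(v>p')$, for thresholds of $\mathcal O$ with $p+q\ge p'$.

As in Lemma 1, it is enough to show that every truth assignment $\nu$ satisfying these clauses is realizable on the constraints of $\mathcal O$. View the equations of $\mathcal O$ that are true under $\nu$ as weighted edges. Every walk from $u$ to $v$ with at most $n$ edges and weight $q$ makes $E(u,q,v)$ true. Hence all simple cycles have weight zero, and the edges fix consistent integer differences within each component. By item 2, the equations inside a component receive their truth values under $\nu$. By item 3, so do the thresholds in the component of $o$.

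Shift the other components so that they have pairwise different fractional parts $\varepsilon\in(0,1)$. Then all equations between components fail, as they do under $\nu$. If a component has no true threshold, place it so low that all its thresholds fail. Otherwise, place it so that its most demanding true threshold $u>p$ holds with $u=p+\varepsilon$. Any threshold $v>p'$ of that component that now holds has $v=u+q$ with $p+q\ge p'$. By item 4, it is true under $\nu$. ∎

**Proof of Theorem 2(b).** There are at most $8T+1$ constraints, and all offsets have absolute value at most $2^{k-1}\le W$. Let $\mathcal L$ be reduced with $|\mathcal L|<2^k$. Since $2^k>W$, it is enough to show that $\mathcal L$ does not suffice.

For a form $v$ and a step $u$, let $\gamma_u(v)$ be the sum of the coefficients of all features $x_{u',c}$ with $u'\ge u$. This is linear in $v$. Moreover, $\gamma_u(\ell_{u'})$ is $1$ for $u=u'$ and $0$ otherwise. Let $\varphi(v)$ be the value that $\gamma_u(v)$ takes for more than half of the steps, or $0$ if there is no such value. Then $\varphi$ is $0$ on all premises, and $\varphi(t)=1$.

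For each case $b$, choose a solution $p_b$ at which a form of $\mathcal L$ vanishes only if it vanishes at all solutions of $b$. This is possible because a rational affine space is not a finite union of proper affine subspaces. If $\lambda\in\mathcal L$ is tight at $p_b$, then each of its forms $v$ is a linear combination of the selected premises, and therefore
$$v=\sum_u\gamma_u(v)\,\ell_u.\tag{3}$$

Choose $b$ uniformly at random and fix $\lambda\in\mathcal L$. Let $J$ be the set of all $0<u<T$ such that $x_{u,0}$ or $x_{u,1}$ has a nonzero coefficient in $\lambda$. By (3), tightness determines $c_u$ for all $u\in J$. If $|J|\ge k$, then $\lambda$ is thus tight with probability at most $2^{-k}$.

Assume now that $|J|<k$. Then more than half of the groups are disjoint from $J$, and we call these *untouched*. For each form $v$ of $\lambda$, we have $\gamma_u(v)=\gamma_{u+1}(v)$ whenever $0<u<T$ and $u\notin J$. Hence $\gamma_u(v)$ is constant on each untouched group. There are two possibilities.

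- Some form $v$ of $\lambda$ has different values $a\ne a'$ on untouched groups $i<j$. By (3), tightness forces the constant term of $v$ to equal $-(a-a')s_{ij}$ plus terms that do not involve $s_{ij}$. This has probability at most $2^{-k}$.
- Each form of $\lambda$ has the same value on all untouched groups. Then $\varphi$ agrees on these forms with the linear map $\gamma_u$, for any step $u$ of an untouched group.

So each $\lambda$ violates Condition 2 of Lemma 2 with probability at most $2^{-k}$. For some case, no member of $\mathcal L$ violates it, and hence $\mathcal L$ does not suffice. ∎

**Proof of Theorem 3(a).** Let $\mathcal L'$ consist of $0=0$ and all clauses obtained from $\mathcal L$ by replacing each $x_Q$ with either $x$ or $0$. Suppose that $\mathcal O$ and $\mathcal L'$ have a countermodel. Interpret the defined concept names by their definitions. At each element, let $\pi$ replace $x_Q$ by $x$ if the element is in $Q$, and by $0$ otherwise. Put the element into $A_\alpha$ iff it is in $A_{\pi(\alpha)}$. This gives a countermodel for $\mathcal O\cup\Delta$ and $\mathcal L$. Hence $\mathcal L'$ suffices for $\mathcal O$. ∎

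**Proof of Theorem 3(b).** Every model of $\mathcal O$ with total features extends to a model of any definitions and CD lemmas, which gives one direction. For the other, as in Lemma 1, it is enough to exclude all unrealizable truth assignments.

Let $\ell_1,\dots,\ell_n$ be the forms of $\mathcal O$. Add CD lemmas saying that exactly one of $\ell_i>0$, $\ell_i=0$ and $-\ell_i>0$ holds. Each element then has a sign vector $s\in\{-1,0,1\}^n$. If $s$ is unrealizable, Motzkin's transposition theorem gives an identity $\mu_0+\sum\mu_i\ell_i=0$ with $\mu_0\ge0$ and $\mu_is_i\ge0$, where one of these inequalities is strict. Integers $\mu_i$ with this property can be found in polynomial time by linear programming [16].

Write the $\mu_i$ in binary. We obtain a fixed list $f_1,\dots,f_N$ of polynomially many forms $2^a$ and $\pm2^a\ell_i$, and a polynomial-time constructible circuit that maps $s$ to bits $Q_1,\dots,Q_N$ with $\sum Q_jf_j=0$. If $s$ is unrealizable, all selected $f_j$ are nonnegative under $s$ and one is positive. On all other inputs, the circuit selects nothing.

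Let $c_{jx}$ be the coefficient of $x$ in $f_j$, where $x$ is a feature or $1$. Then $\sum_jc_{jx}Q_j=0$ on all inputs. Clear denominators and attach binary adders that sum the positive and the negative terms separately. The identity is now a linear combination of polynomially many identities $\sum_Qa_QQ=0$ that hold on all inputs and involve at most five gates each. These are the identities of the one-bit adders and the equalities between corresponding bits of the two sums.

Let $\Delta$ define all gates as concept names, together with all features $x_Q$. For each short identity, at most $32$ CD lemmas, one per pattern of gate values that satisfies it, derive $\sum_Qa_Qx_Q=0$ from the defining constraints. From these equations, one more CD lemma derives
$$\sum_ju_j=0,\qquad\text{where }u_j=\sum_xc_{jx}\,x_{Q_j}.$$
A constant number of CD lemmas per $j$ show that $u_j$ has the sign of $f_j$ under $s$ if $Q_j$ holds, and sign zero otherwise. Finally, add for each $j$ the CD lemma saying that $\sum_iu_i=0$ and $u_j>0$ imply $\bigvee_i(-u_i>0)$. Together, these clauses exclude every unrealizable $s$. ∎
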